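# Minimax Rates for Optimizing Utility-based Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to minimize a strongly convex utility-based shortfall risk (UBSR). Gupte, Prashanth and Bhat obtained a mean-squared error of order $N^{-1/2}$ from $N$ samples, for a smooth loss function and a smooth parameterization. We analyze a stochastic gradient (SG) algorithm that uses one sample per iteration, and show that its error is $\mathcal O(1/N)$ under weaker hypotheses. Next, we remove all smoothness assumptions. For every convex loss $l$ with slopes bounded above and away from zero, we show that the minimax error over concave parameterizations has order $N^{-1}+N^{-1/2}\psi(N^{-1/2})$, where $\psi$ is a weighted modulus of continuity of $l'$. The algorithm attains this rate in every dimension, without logarithmic factors, and with step sizes that do not depend on $\psi$. Finally, we characterize the losses that admit the rate $1/N$, and show that $N^{-1/2}$ cannot be improved for expectiles.

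## I. INTRODUCTION

Utility-based shortfall risk [4] is the least amount of cash that brings the expected loss of a position down to a given threshold. The loss function $l$ expresses the decision maker's attitude to risk. An exponential loss gives entropic risk, and a piecewise linear loss gives an expectile [2].

Minimizing UBSR from samples is harder than minimizing an expectation, because the gradient depends on the unknown value of the risk. Gupte, Prashanth and Bhat [1] estimate this value afresh at every step. For a strongly convex objective, their main theorem gives a mean-squared error of $\mathcal O(1/n)$ after $n$ steps with batch sizes $m_k=k$. Accuracy $\epsilon$ therefore costs $\mathcal O(\epsilon^{-2})$ samples. Their analysis needs a Lipschitz derivative $l'$, which excludes expectiles.

This paper determines the optimal number of samples and its dependence on the loss. The contributions are as follows.

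1. For a convex loss and a concave payoff, neither of which need be differentiable, we bound the error of a one-sample SG algorithm by a modulus of continuity of the problem (Theorem 1).
2. Under hypotheses weaker than those of [1], with no convexity assumption on the loss, we reduce the sample complexity from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1})$ (Theorem 2).
3. For each convex loss with slopes bounded above and away from zero, we prove a lower bound that matches Theorem 1 (Theorem 3). The two bounds agree in the sample size, the noise level, the gradient bound and the strong convexity constant.

*Related work.* Dunkel and Weber [5] introduced stochastic root finding for estimating UBSR, and our update of the risk level is their recursion run with a moving parameter. Hegde et al. [3] analyzed a batched SG method for a scalar parameter. The extended version [2] of [1] also treats convex and non-convex objectives, and retains increasing batch sizes in the strongly convex case.

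Three lines of work outside the UBSR literature are close to ours.

(i) For smooth problems, the order $1/N$ is familiar from geometrically growing batches [6] and from the coupled stochastic approximation results of Shen and Chen [7] and Chandak [8]. These results need mean updates that are Lipschitz in the parameter. Neither of our upper bounds needs this, and both allow a minimizer on the boundary. We borrow the device of subtracting an averaged noise sequence, which is used in [8].

(ii) For strongly convex nested expectations, Zhang and Lan [9] proved a complexity of $\mathcal O(\epsilon^{-1})$ for smooth outer functions, and a worst-case lower bound of $\Omega(\epsilon^{-2})$ for non-smooth ones. This is the closest precedent for Theorem 3. Our objective is defined implicitly, and we find the rate for each individual loss, including the rates between these two extremes.

(iii) UBSR minimization is a problem with an expectation constraint. General methods for noisy constraints use $\mathcal O(\epsilon^{-2})$ samples [10], and this can be necessary even for a strongly convex objective [11]. Theorem 3 identifies when a shortfall constraint permits fewer.

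Section II fixes notation. Section III states the assumptions and derives a descent inequality for non-smooth losses. Section IV treats estimation of the risk along a moving parameter. Section V presents the algorithm and the upper and lower bounds, and Section VI concludes. All proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$, and $\Pi_A$ for the projection onto a closed convex set $A$. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $\Theta\subset\mathbb R^d$ be compact and convex, let $\xi$ be a random element, and let $F(\theta,\xi)$ be the payoff of the decision $\theta$. The loss $l:\mathbb R\to\mathbb R$ is non-decreasing, and is either convex or continuously differentiable. Its right derivative is $l'$. We write $\nabla F$ for the gradient in $\theta$, or for a chosen supergradient when $F(\cdot,\xi)$ is concave. All maps are jointly measurable, and $l(-F(\theta,\xi)-t)$ is integrable for every $\theta$ and $t$.

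For a threshold $\lambda$, define

$$
\begin{aligned}
g(t,\theta)&=\mathbb E[l(-F(\theta,\xi)-t)]-\lambda,\\
w(t,\theta)&=\mathbb E[l'(-F(\theta,\xi)-t)],\\
\Gamma(t,\theta)&=-\mathbb E[l'(-F(\theta,\xi)-t)\nabla F(\theta,\xi)].
\end{aligned}
$$

The UBSR of $F(\theta,\xi)$ is $h(\theta)=\inf\{t: g(t,\theta)\le 0\}$. Tonelli's theorem gives $g(s,\theta)-g(t,\theta)=\int_s^t w(r,\theta)\,dr$. Hence, whenever $h(\theta)$ is finite, it is a root of $g(\cdot,\theta)$ and

$$
g(t,\theta)=\int_t^{h(\theta)}w(r,\theta)\,dr. \tag{1}
$$

## III. UBSR for Non-smooth Loss Functions

### A. Assumptions

**Assumption 1.** There are a known closed interval $I\supset h(\Theta)$, possibly $I=\mathbb R$, and a constant $\kappa\ge2$ such that $1\le w\le\kappa$ on $I\times\Theta$.

Dividing $l$ and $\lambda$ by a positive number leaves $h$ unchanged, so the lower bound $1$ is a normalization.

**Assumption 2.** There are $S,K>0$ such that, for all $(t,\theta)\in I\times\Theta$,

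$$
\operatorname{Var}\big(l(-F(\theta,\xi)-t)\big)\le S^2,\qquad
\mathbb E\|l'(-F(\theta,\xi)-t)\nabla F(\theta,\xi)\|^2\le K^2 .
$$

**Assumption 3.** The function $h$ is $\mu$-strongly convex, that is, $h-\frac\mu2\|\cdot\|^2$ is convex on $\Theta$, where $\mu>0$.

We also require one of two alternatives.

**Assumption 4.** The loss $l$ is convex and $F(\cdot,\xi)$ is concave.

**Assumption 4′.** The functions $l$ and $F(\cdot,\xi)$ are continuously differentiable, and $\|\Gamma(t,\theta)-\Gamma(h(\theta),\theta)\|\le H|t-h(\theta)|$ on $I\times\Theta$.

**Remark 1.** The main theorem of [1] uses $b\le l'\le L_1$, second-moment bounds $T^2$ and $M^2$ on $F$ and $\nabla F$, and a Lipschitz constant $L_2$ for $l'$. The last enters through its constants and its proof. These conditions give Assumptions 1, 2 and 4′ with

$$
I=\mathbb R,\quad \kappa=\max\{2,L_1/b\},\quad S=\kappa T,\quad K=\kappa M,\quad H=L_2M/b .
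$$

We do not need the further hypotheses of [1] that $\nabla F$ is Lipschitz and that $h$ is twice differentiable.

**Lemma 1.** Suppose Assumptions 1–3 hold, together with Assumption 4 or 4′. Then $h$ is $K$-Lipschitz and has a unique minimizer $\theta^*$. Put $h^*=h(\theta^*)$, $\Delta(\theta)=h(\theta)-h^*$ and $Q=K^2/\mu$. For every $\theta\in\Theta$,

$$
\langle\Gamma(h(\theta),\theta),\theta-\theta^*\rangle\ge\Delta(\theta),\qquad
\tfrac\mu2\|\theta-\theta^*\|^2\le\Delta(\theta)\le2Q. \tag{2}
$$

### B. Descent at an Inexact Risk Level

An algorithm can estimate $\Gamma(t,\theta)$ without bias, but it does not know the correct level $t=h(\theta)$. To measure the cost of a wrong level, define for $\delta>0$

$$
\omega(\delta)=\sup_{(t,\theta)\in I\times\Theta}\frac{|w(t,\theta)-w(h(\theta),\theta)|}{\max\{1,|t-h(\theta)|/\delta\}},\qquad \varphi(\delta)=\delta\,\omega(\delta),
$$

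and set $\varphi(0)=0$. The function $\omega$ is non-decreasing, is at most $\kappa$, and satisfies $\omega(a\delta)\le a\,\omega(\delta)$ for $a\ge1$. Therefore $\varphi$ is non-decreasing, and for $a\ge1$ and $r,r'\ge0$,

$$
\varphi(r)\le\kappa r,\qquad \varphi(ar)\le a^2\varphi(r),\qquad \varphi(r+r')\le4\varphi(r)+2\kappa r'. \tag{3}
$$

The third inequality follows from the first two, since $r+r'\le2\max\{r,r'\}$.

**Lemma 2.** Suppose Assumptions 1–4 hold. For every $(t,\theta)\in I\times\Theta$,

$$
\langle\Gamma(t,\theta),\theta-\theta^*\rangle\ \ge\ g(t,\theta)+w(t,\theta)(t-h^*)\ \ge\ \tfrac12\Delta(\theta)-3\kappa\,\varphi(|t-h^*|). \tag{4}
$$

Thus an error $\delta$ in the level costs about $\delta\,\omega(\delta)$. This tends to zero even when $l$ has a kink, in which case the bias of the gradient need not tend to zero.

### C. A Modulus of the Loss Function

The modulus $\omega$ depends on the law of $\xi$. For a convex loss and a noise level $\sigma>0$, define instead

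$$
\psi(\delta)=\sup_{x\in\mathbb R}\frac{l'(x+\delta)-l'(x-\delta)}{1+x^2/\sigma^2}. \tag{5}
$$

Whenever $\psi$ is used, we assume $1\le l'\le\kappa$ and translate $l$ so that $l(0)=\lambda=0$. This changes $h$ only by a constant. The denominator in (5) reflects that a payoff of variance $\sigma^2$ rarely reaches a distant kink.

**Lemma 3.** Let $l$ be as above, let $I=\mathbb R$, and suppose $\operatorname{Var}F(\theta,\xi)\le\sigma^2$ for all $\theta$. Then, for $0<\delta\le\sigma$,

$$
\omega(\delta)\le6\kappa^2\psi(\delta)+\kappa\delta/\sigma .
$$

## IV. UBSR Estimation

Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Fix $\theta_0\in\Theta$ and an initial level $t_0$, independent of these samples, such that

$$
\mathbb E(t_0-h(\theta_0))^2\le S^2. \tag{6}
$$

Any deterministic $t_0$ satisfies (6) after enlarging $S$. If $l'\ge1$, one extra sample $\xi'$ achieves (6) without changing $S$. Indeed, $t_0=-F(\theta_0,\xi')-l^{-1}(\lambda)$ satisfies

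$$
|t_0-h(\theta_0)|\le|l(-F(\theta_0,\xi')-h(\theta_0))-\lambda|.
$$

Let $\mathcal F_k$ be generated by $t_0,\xi_0,\dots,\xi_{k-1}$, and write $\mathbb E_k$ for the conditional expectation given $\mathcal F_k$. For a constant $c\ge4$, put $j_k=k+c\kappa$ and $\beta_k=c/j_k$. Given any adapted sequence $\theta_k\in\Theta$, update the level by

$$
\tau_k=\Pi_I(t_k),\qquad t_{k+1}=t_k+\beta_k\big[l(-F(\theta_k,\xi_k)-\tau_k)-\lambda+\tau_k-t_k\big]. \tag{7}
$$

The next result splits the error into a moving average of past optimality gaps and a noise term.

**Lemma 4.** Under the assumptions of Lemma 1 and (6), there are $\mathcal F_k$-measurable $a_k\in[1,\kappa]$ such that

$$
g(\tau_k,\theta_k)+\tau_k-t_k=a_k(h(\theta_k)-t_k). \tag{8}
$$

Moreover, $t_k-h^*=y_k+z_k$, where $y_0=\Delta(\theta_0)$ and

$$
y_{k+1}=y_k+\beta_ka_k(\Delta(\theta_k)-y_k),\qquad y_k\ge0,\qquad \mathbb Ez_k^2\le\kappa S^2\beta_k. \tag{9}
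$$

## V. UBSR Optimization

### A. SG Algorithm with One Sample per Iteration

The gradient formula of [1] reads $\nabla h(\theta)=\Gamma(h(\theta),\theta)/w(h(\theta),\theta)$. The denominator is a positive scalar, so we do not estimate it.

> **Algorithm 1.**
> **Input:** $\theta_0\in\Theta$, a level $t_0$ satisfying (6), and $c\ge4$.
> **For** $k=0,\dots,n-1$:
> 1. Draw $\xi_k$, and compute $\tau_k$ and $t_{k+1}$ by (7).
> 2. Set $G_k=-l'(-F(\theta_k,\xi_k)-\tau_k)\nabla F(\theta_k,\xi_k)$.
> 3. Set $\theta_{k+1}=\Pi_\Theta(\theta_k-\alpha_kG_k)$, where $\alpha_k=4\kappa/(\mu j_k)$.
>
> **Output:** $\theta_n$ and $\bar\theta_n=\sum_{k<n}(j_k-1)\theta_k\big/\sum_{k<n}(j_k-1)$.

The linearly weighted average follows [12]. We measure the error by

$$
\mathcal E_n=\max\big\{\mu\,\mathbb E\|\theta_n-\theta^*\|^2,\ \mathbb E[h(\bar\theta_n)-h^*]\big\}.
$$

**Theorem 1 (Convex loss).** Suppose Assumptions 1–4 hold, and let $c=4$. For every $n\ge1$,

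$$
\mathcal E_n\le C\kappa^5\left[\frac{K^2}{\mu n}+\frac S{\sqrt n}\,\omega\!\left(\frac S{\sqrt n}\right)\right].
$$

**Remark 2.** The bound is always $\mathcal O(n^{-1/2})$. It is $\mathcal O(1/n)$ whenever $w(\cdot,\theta)$ is Lipschitz on $I$, uniformly in $\theta$. This covers two cases outside the main theorem of [1].

- For the expectile loss $l(x)=x+(\kappa-1)x^+$, we have $w(t,\theta)=1+(\kappa-1)P(-F(\theta,\xi)\ge t)$. It suffices that the payoffs have uniformly bounded densities.
- For $l(x)=e^{\rho x}$, we have $w(t,\theta)=\rho\lambda e^{\rho(h(\theta)-t)}$ before normalization. With a compact $I$, the theorem applies to the Gaussian portfolio problem in the experiments of [1].

The next result requires no convexity of $l$ and no concavity of $F$. By Remark 1, it applies in the setting of the main theorem of [1].

**Theorem 2 (General loss).** Suppose Assumptions 1–3 and 4′ hold, and let $c\ge\max\{4,\,384\kappa^2H^2K^2/\mu^2\}$. For every $n\ge1$,

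$$
\mathcal E_n\le\frac{120\,c\,\kappa^2\,(K^2+H^2S^2)}{\mu n}.
$$

### B. Minimax Bounds

Fix a convex loss with $1\le l'\le\kappa$ and $l(0)=\lambda=0$. Let $\mathcal P(\sigma,M,\mu)$ be the class of problems $(\Theta,F,\text{law of }\xi)$, in any dimension, for which $F(\cdot,\xi)$ is concave, $h$ is $\mu$-strongly convex, and

$$
\operatorname{Var}F(\theta,\xi)\le\sigma^2,\qquad \mathbb E\|\nabla F(\theta,\xi)\|^2\le M^2\qquad\text{for all }\theta\in\Theta .
$$

An estimator $\hat\theta\in\Theta$ may be randomized and may use $\Theta$, $F$, $l$, all the constants, and $N$ independent samples of $\xi$. Its computation is unrestricted. Let $\mathcal R_N$ denote either of the two minimax errors

$$
\inf_{\hat\theta}\sup_{\mathcal P(\sigma,M,\mu)}\mu\,\mathbb E\|\hat\theta-\theta^*\|^2,\qquad
\inf_{\hat\theta}\sup_{\mathcal P(\sigma,M,\mu)}\mathbb E[h(\hat\theta)-h^*].
$$

**Theorem 3 (Minimax rate).** Suppose $\sigma\le M^2/\mu$ and $N\ge\max\{2,\,M^4/(\mu\sigma)^2\}$. Put

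$$
\Phi_N=\frac{M^2}{\mu N}+\frac\sigma{\sqrt N}\,\psi\!\left(\frac\sigma{\sqrt N}\right).
$$

Then

$$
\frac{\Phi_N}{C\kappa^9}\le\mathcal R_N\le C\kappa^9\,\Phi_N .
$$

Algorithm 1 with $c=4$ attains the upper bound. The lower bound already holds for $d=1$ and payoffs that are $\mu$-strongly concave quadratics in $\theta$ with finite moments of all orders.

**Corollary 1.** Fix $l,\sigma,M,\mu$ as in Theorem 3, and let $N\to\infty$.

1. If $l$ has a point of non-differentiability, then $\mathcal R_N$ has order $N^{-1/2}$.
2. If $l'$ is Hölder continuous with exponent $\gamma\in(0,1]$, then $\mathcal R_N=\mathcal O(N^{-(1+\gamma)/2})$. This order is exact for $l'(x)=1+\min\{1,(x^+)^\gamma\}$.
3. $\mathcal R_N=\mathcal O(1/N)$ if and only if $l'$ is locally Lipschitz and $l''(x)/(1+x^2)$ is essentially bounded.

**Remark 3.** The lower bound of order $1/N$ holds for smooth losses and smooth payoffs, so the order in Theorem 2 is also optimal. Table I collects the resulting sample complexities.

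**Table I.** Samples needed for error $\epsilon$.

| Setting | Bound in [1] | Algorithm 1 | Lower bound |
|---|---|---|---|
| Hypotheses of [1] | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-1})$ | $\Omega(\epsilon^{-1})$ |
| Class $\mathcal P$, worst $\gamma$-Hölder $l'$, $\gamma<1$ | none | $\mathcal O(\epsilon^{-2/(1+\gamma)})$ | $\Omega(\epsilon^{-2/(1+\gamma)})$ |
| Class $\mathcal P$, any $l$ with a kink | none | $\mathcal O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |

## VI. Conclusions

One sample per iteration suffices to minimize a strongly convex UBSR at the optimal rate. For convex losses with slopes bounded above and away from zero, that rate is determined by the modulus (5).

We have not optimized the powers of $\kappa$. The step sizes use $\mu$ and $\kappa$, and in Theorem 2 also a bound on $HK$. It remains open to remove this tuning, and to find the minimax rate when the loss is neither convex nor smooth.

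## Appendix I. Proofs for Section III

### A. Proof of Lemma 1

Suppose first that Assumption 4 holds. Since $l$ is convex and non-decreasing and $-F$ is convex,

$$
\begin{aligned}
l(-F(\theta',\xi)-t')\ge{}& l(-F(\theta,\xi)-t)\\
&+l'(-F(\theta,\xi)-t)\big[\langle\nabla F(\theta,\xi),\theta-\theta'\rangle+t-t'\big].
\end{aligned}
$$

Taking $t\in I$ and $t'=h(\theta')$, and then expectations, gives

$$
\langle\Gamma(t,\theta),\theta-\theta'\rangle\ge g(t,\theta)+w(t,\theta)(t-h(\theta')). \tag{10}
$$

Set $t=h(\theta)$. Since $w\ge1$ and $\|\Gamma\|\le K$, it follows that $h$ is $K$-Lipschitz. Compactness and strong convexity give a unique minimizer, and the choice $\theta'=\theta^*$ gives the first inequality in (2).

Now suppose Assumption 4′ holds, and put $\theta_s=\theta+s(\theta'-\theta)$ for $s\in[0,1]$. By Fubini's theorem,

$$
g(h(\theta),\theta_s)=\int_0^s\langle\Gamma(h(\theta),\theta_r),\theta'-\theta\rangle\,dr .
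$$

The integrand is continuous, because the random vectors defining $\Gamma$ are continuous in $r$ and bounded in $L^2$, hence uniformly integrable. By (1),

$$
|h(\theta')-h(\theta)|\le|g(h(\theta),\theta')|\le K\|\theta'-\theta\| .
$$

So $\theta^*$ again exists and is unique. For $\theta'=\theta^*$, convexity gives $h(\theta_s)\le h(\theta)-s\Delta(\theta)$, and (1) gives $g(h(\theta),\theta_s)\le-s\Delta(\theta)$. Dividing by $s$ and letting $s\downarrow0$ proves the first inequality in (2).

In both cases, strong convexity and the Lipschitz bound give $\frac\mu2\|\theta-\theta^*\|^2\le\Delta(\theta)\le K\|\theta-\theta^*\|$. Hence $\|\theta-\theta^*\|\le2K/\mu$ and $\Delta(\theta)\le2Q$. ∎

### B. Proof of Lemma 2

The first inequality is (10) with $\theta'=\theta^*$. For the second, write $u=t-h^*$, $\Delta=\Delta(\theta)$ and $w=w(t,\theta)$. Let $\bar w\in[1,\kappa]$ be the mean of $w(\cdot,\theta)$ between $t$ and $h(\theta)$, with $\bar w=w$ if these points coincide. By (1),

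$$
g(t,\theta)+wu=\bar w(\Delta-u)+wu\ge\Delta-|w-\bar w|\,|u| .
$$

If $\Delta\ge2\kappa|u|$, the subtracted term is at most $\Delta/2$. Otherwise $|t-h(\theta)|\le3\kappa|u|$. Since $w(\cdot,\theta)$ is monotone, we then have

$$
|w-\bar w|\le|w(t,\theta)-w(h(\theta),\theta)|\le3\kappa\,\omega(|u|).
$$

Both cases give (4). ∎

### C. Proof of Lemma 3

Let $X=-F(\theta,\xi)-h(\theta)$. We have $|X|\le|l(X)|$ and $\mathbb E\,l(X)=0$, so $\mathbb EX^2\le\operatorname{Var}l(X)\le\kappa^2\sigma^2$.

Put $r=|t-h(\theta)|$. If $r>\sigma$, the ratio defining $\omega(\delta)$ is at most $\kappa\delta/\sigma$.

If $0<r\le\sigma$, divide the interval between $X$ and $X+h(\theta)-t$ into $\lceil r/\delta\rceil\le2\max\{1,r/\delta\}$ equal pieces. Each piece has length at most $\delta$, and its left endpoint $x$ satisfies $|x|\le|X|+\sigma$. By (5), $l'$ increases by at most $\psi(\delta)(3+2X^2/\sigma^2)$ on each piece. Summing and taking expectations bounds the ratio by $2(3+2\kappa^2)\psi(\delta)\le6\kappa^2\psi(\delta)$. ∎

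## Appendix II. Proofs for Section IV

From here on we write $\Delta_k=\Delta(\theta_k)$, $D_k=\|\theta_k-\theta^*\|^2$ and $u_k=t_k-h^*$. In one-step estimates, $j$ stands for $j_k$. Lemmas 5–7 are stated and proved in Appendix IV.

### A. Proof of Lemma 4

By (1), $g(\tau_k,\theta_k)=\bar w\,(h(\theta_k)-\tau_k)$ for some $\bar w\in[1,\kappa]$. Since $h(\theta_k)\in I$, the point $\tau_k$ lies between $t_k$ and $h(\theta_k)$. This gives (8), where we set $a_k=1$ if $t_k=h(\theta_k)$.

The update (7) now reads

$$
u_{k+1}=(1-\beta_ka_k)u_k+\beta_ka_k\Delta_k+\beta_k\chi_k,
$$

where $\mathbb E_k\chi_k=0$ and $\mathbb E_k\chi_k^2\le S^2$. Define $y_k$ by the recursion in (9). It is non-negative because $\beta_ka_k\le1$.

The remainder $z_k=u_k-y_k$ satisfies $z_0=t_0-h(\theta_0)$ and $z_{k+1}=(1-\beta_ka_k)z_k+\beta_k\chi_k$. Therefore

$$
\mathbb Ez_{k+1}^2\le(1-c/j)\,\mathbb Ez_k^2+\beta_k^2S^2 .
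$$

Apply Lemma 5 with $(a,p)=(c,1)$ and $r_k=\kappa S^2\beta_k$. Its hypotheses hold because $r_0=S^2$ and $(c-1)\kappa\ge c$. ∎

## Appendix III. Proofs for Section V

Put $\Gamma_k=\Gamma(\tau_k,\theta_k)=\mathbb E_kG_k$. Since the projection is non-expansive,

$$
D_{k+1}\le D_k-2\alpha_k\langle G_k,\theta_k-\theta^*\rangle+\alpha_k^2\|G_k\|^2. \tag{11}
$$

### A. Proof of Theorem 1

Here $\beta_k=4/j$, $\alpha_k=\kappa\beta_k/\mu$ and $j\ge4\kappa\ge8$.

*Step 1: a potential that contracts without smoothness.* The point $\tau_k$ lies between $t_k$ and $h^*$. Hence

$$
(t_k-\tau_k)+w(\tau_k,\theta_k)(\tau_k-h^*)=a_k'u_k
$$

for some $a_k'\in[1,\kappa]$. The first inequality in (4), together with (8) and $u_k=y_k+z_k$, gives

$$
\langle\Gamma_k,\theta_k-\theta^*\rangle\ge a_k(\Delta_k-u_k)+a_k'u_k\ge a_k(\Delta_k-y_k)+y_k-\kappa|z_k|. \tag{12}
$$

Define

$$
V_k=\frac\mu{2\kappa}D_k+\Big(1-\frac1{2\kappa}\Big)y_k,\qquad \zeta_k=\langle\Gamma_k-G_k,\theta_k-\theta^*\rangle .
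$$

Combining (9), (11) and (12),

$$
V_{k+1}\le V_k-\beta_k\Big[\frac{a_k(\Delta_k-y_k)}{2\kappa}+y_k\Big]+\beta_k\kappa|z_k|+\beta_k\zeta_k+\frac{8\kappa\|G_k\|^2}{\mu j^2}.
$$

The bracket is at least $\Delta_k/(2\kappa)+y_k/2$, which is at least $V_k/2$ by (2). It follows by induction that $V_k\le A_k+B_k+Z_k$, where $A_0=Z_0=0$, $B_0=V_0\le3Q$, and

$$
\begin{aligned}
A_{k+1}&=(1-2/j)A_k+4\kappa|z_k|/j,\\
B_{k+1}&=(1-2/j)B_k+8\kappa\|G_k\|^2/(\mu j^2),\\
Z_{k+1}&=(1-2/j)Z_k+4\zeta_k/j .
\end{aligned}
$$

*Step 2: moment bounds.* By (9), $\|z_k\|_{L^2}\le2S\sqrt{\kappa/j}$. Minkowski's inequality and Lemma 5 with $(a,p)=(2,1)$ give

$$
\|A_k\|_{L^2}\le\frac{8\kappa^{3/2}S}{\sqrt j},\qquad \mathbb EB_k\le\frac{12\kappa Q}j .
$$

Let $v_k$ be the sum of these two upper bounds. Since $\mathbb EZ_k=0$, we have $\mathbb EV_k\le v_k$, and hence $\mathbb E\zeta_k^2\le K^2\,\mathbb ED_k\le2\kappa Qv_k$. Using $\mathbb E_k\zeta_k=0$ and $\kappa Q/j\le v_k/12$,

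$$
\mathbb EZ_{k+1}^2\le\Big(1-\frac2j\Big)^2\mathbb EZ_k^2+\frac{32\kappa Qv_k}{j^2}\le\Big(1-\frac3j\Big)\mathbb EZ_k^2+\frac{4v_k^2}j .
$$

Also $v_{k+1}\ge(1-1/j)v_k$, so $v_{k+1}^2\ge(1-2/j)v_k^2$. Lemma 5 with $(a,p)=(3,2)$ yields $\|Z_k\|_{L^2}\le2v_k$.

*Step 3: the cost of the level error.* Since $y_k\le2V_k$,

$$
|u_k|\le R_k+2B_k,\qquad\text{where } R_k=|z_k|+2A_k+2|Z_k| \text{ and } \|R_k\|_{L^2}\le7v_k .
$$

By (3) and monotonicity, $\varphi(R_k)\le\varphi(v_k)(1+R_k^2/v_k^2)$, so $\mathbb E\varphi(R_k)\le50\,\varphi(v_k)$. Applying (3) to the sum $R_k+2B_k$, and then to the sum defining $v_k$, we obtain

$$
\mathbb E\varphi(|u_k|)\le200\,\varphi(v_k)+4\kappa\,\mathbb EB_k\le C\kappa^3\Big[\varphi\big(S/\sqrt j\big)+Q/j\Big]. \tag{13}
$$

*Step 4: the final recursion.* Take expectations in (11), and apply (4) with $|\tau_k-h^*|\le|u_k|$. This gives

$$
\mathbb ED_{k+1}\le\mathbb ED_k-\alpha_k\mathbb E\Delta_k+\alpha_k\big[6\kappa\,\mathbb E\varphi(|u_k|)+4\kappa Q/j\big].
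$$

By (2), $\alpha_k\Delta_k/2\ge\kappa D_k/j\ge2D_k/j$. In view of (13), the recursion of Lemma 6 holds with

$$
W_k=\mathbb ED_k,\qquad r(x)=C\kappa^4\big[\varphi(S/\sqrt x)+Q/x\big].
$$

The function $r$ is non-increasing, $x\,r(x)$ is non-decreasing by (3), and $W_0\le4Q/\mu$. Lemma 6 completes the proof. ∎

### B. Proof of Theorem 2

Put $q=4\kappa Q/c$. Then $\alpha_kK^2=\beta_kq$, and the condition on $c$ gives

$$
12H^2q/\mu\le1/(8\kappa). \tag{14}
$$

*Step 1: the tracking error.* Let $x_k=y_k-\Delta_k$, so that $e_k:=t_k-h(\theta_k)=x_k+z_k$ and $x_0=0$. By (9),

$$
x_{k+1}=(1-\beta_ka_k)x_k-(\Delta_{k+1}-\Delta_k).
$$

Since $h$ is $K$-Lipschitz, $|x_{k+1}|\le(1-\beta_k)|x_k|+K\alpha_k\|G_k\|$. Define $m_0=0$ and

$$
m_{k+1}=(1-\beta_k)m_k+K\alpha_k\big(\|G_k\|-\mathbb E_k\|G_k\|\big).
$$

Because $K\alpha_k\mathbb E_k\|G_k\|\le\beta_kq$, induction gives $|x_k|\le q+m_k$. We also have $|x_k|\le y_k+\Delta_k$. Thus $|x_k|\le\min\{q,y_k+\Delta_k\}+|m_k|$, and

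$$
e_k^2\le3q(y_k+\Delta_k)+3m_k^2+3z_k^2. \tag{15}
$$

Moreover, $\mathbb Em_{k+1}^2\le(1-c/j)\mathbb Em_k^2+\beta_k^2q^2$. Lemma 5 with $(a,p)=(c,1)$ gives $\mathbb Em_k^2\le2q^2\beta_k$.

*Step 2: descent.* By (2), Assumption 4′ and $|\tau_k-h(\theta_k)|\le|e_k|$,

$$
2\langle\Gamma_k,\theta_k-\theta^*\rangle\ge2\Delta_k-2H|e_k|\sqrt{2\Delta_k/\mu}\ge\tfrac32\Delta_k-4H^2e_k^2/\mu .
$$

Substituting into (11), and using (14) and (15),

$$
\mathbb E_kD_{k+1}\le D_k+\alpha_k\Big[-\frac32\Delta_k+\frac{y_k+\Delta_k}{8\kappa}+\frac{12H^2}\mu(m_k^2+z_k^2)+\frac{4\kappa Q}j\Big].
$$

From (9),

$$
\frac{y_{k+1}-y_k}{c\mu}\le\frac{\kappa\Delta_k-y_k}{\mu j}=\alpha_k\Big[\frac{\Delta_k}4-\frac{y_k}{4\kappa}\Big].
$$

Add the two inequalities and put $W_k=\mathbb E[D_k+y_k/(c\mu)]$. By (14), $12H^2\mathbb Em_k^2/\mu\le Q/j$. With the bound on $\mathbb Ez_k^2$ in (9), we get

$$
W_{k+1}\le W_k-\alpha_k\mathbb E\Delta_k-\frac{\alpha_k}{8\kappa}\mathbb Ey_k+\alpha_kr(j),\qquad
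r(x)=\frac{12c\kappa H^2S^2/\mu+5\kappa Q}x .
$$

Finally, $\alpha_k\Delta_k/2\ge2D_k/j$, and $\alpha_k/(8\kappa)\ge(2/j)/(c\mu)$ because $c\ge4$. By (2), $W_0\le5Q/\mu$. Lemma 6 therefore gives $\mathcal E_n\le10\kappa\,(r(n)+cQ/n)$, which implies the stated bound. ∎

### C. Proof of Theorem 3

Write $\Lambda=M^2/\mu$ and $\delta=\sigma/\sqrt N$. The hypotheses give $\Lambda/\sqrt N\le\sigma\le\Lambda$.

*Step 1: the upper bound.* Every problem in the class satisfies Assumptions 1–4 with $I=\mathbb R$, $S=\kappa\sigma$ and $K=\kappa M$. Use one sample for $t_0$ and run $n=N-1\ge N/2$ iterations. By (3) and Lemma 3,

$$
\varphi(S/\sqrt n)\le2\kappa^2\varphi(\delta)\le12\kappa^4\delta\psi(\delta)+2\kappa^3\sigma/N .
$$

Since $\sigma\le\Lambda$, Theorem 1 gives $\mathcal R_N\le C\kappa^9\Phi_N$.

The lower bound comes from two applications of Lemma 7, whose notation we now use.

*Step 2: the term $\Lambda/N$.* Put

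$$
p=\frac{\sigma^2}{16\kappa^2\Lambda^2},\qquad \nu=\frac1{8\kappa}\sqrt{\frac pN},\qquad s=\frac{\nu\Lambda}{4\kappa^2p},\qquad J=\frac\nu{2\kappa}.
$$

Then $p\le1/(16\kappa^2)\le pN$, so $\nu\le p/2$. Let $U=0$, $P_1(B=1)=p$ and $P_0(B=1)=p-\nu$. Bounding relative entropy by the $\chi^2$-divergence,

$$
\mathrm{KL}(P_0\|P_1)\le\frac{\nu^2}{p(1-p)}\le\frac1{2N}.
$$

For every $z\in[0,\Lambda]$, we also have $\operatorname{Var}_i(zB)\le p\Lambda^2\le\sigma^2/2$.

It remains to separate the slopes. We have $f_0(0)=f_1(0)=0$. For every $t$,

$$
\mathbb E_{P_1}l(\Lambda B-t)-\mathbb E_{P_0}l(\Lambda B-t)=\nu\,[l(\Lambda-t)-l(-t)]\ge\nu\Lambda .
$$

Both expectations are decreasing and $\kappa$-Lipschitz in $t$, so $f_1(\Lambda)-f_0(\Lambda)\ge\nu\Lambda/\kappa$. Since $0\le f_i'\le\kappa p$,

$$
\begin{aligned}
\int_0^\Lambda[f_1'(z-s)-f_0'(z+s)]\,dz
&=f_1(\Lambda-s)-f_1(-s)-f_0(\Lambda+s)+f_0(s)\\
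&\ge\nu\Lambda/\kappa-2\kappa ps=\Lambda J .
\end{aligned}
$$

Hence some $z_0\in[0,\Lambda]$ satisfies condition (iii) of Lemma 7. That lemma gives

$$
\mathcal R_N\ge\frac18\min\Big\{\frac\Lambda{1024\kappa^5N},\ \frac\Lambda{9216\kappa^4N},\ \frac{\sigma^2}{4\Lambda}\Big\}\ge\frac\Lambda{C\kappa^5N}. \tag{16}
$$

*Step 3: the term $\delta\psi(\delta)$.* We place an atom where $l'$ increases quickly, and shift the remaining mass by an amount too small to detect. Assume $\psi(\delta)>0$, and choose $x$ with

$$
l'(x+\delta)-l'(x-\delta)\ge\tfrac12\psi(\delta)(1+x^2/\sigma^2).
$$

Split $[x-\delta,x+\delta]$ into 16 intervals of length $s=\delta/8$. Let $z_0$ be the center of one on which $l'$ increases most. Since $|z_0-x|\le\sigma$, we have $1+z_0^2/\sigma^2\le3(1+x^2/\sigma^2)$. Define

$$
p=\frac1{16\kappa^2(1+z_0^2/\sigma^2)},\qquad A_\pm=p\,l'(z_0\pm s/2).
$$

Then

$$
A_+-A_-\ge\frac{\psi(\delta)}{1536\kappa^2}. \tag{17}
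$$

Let $B$ be Bernoulli$(p)$, and let $Z$ be an independent standard normal variable. Choose $y$ such that

$$
p\,l(z_0)+(1-p)\,\mathbb E\,l(y+\sigma Z/2)=0 .
$$

Such a $y$ exists because $1\le l'\le\kappa$. It satisfies

$$
|y|\le|l(y)|\le2p\kappa|z_0|+\kappa\sigma/2\le|z_0|+\kappa\sigma/2 .
$$

Let $P^v$ be the law of $(U,B)$ for $U=(1-B)(y+v+\sigma Z/2)$. Set $P_0=P^{2s}$ and $P_1=P^{-2s}$. The formula for the relative entropy of two Gaussians gives

$$
\mathrm{KL}(P_0\|P_1)\le32s^2/\sigma^2=1/(2N).
$$

For $v=\pm2s$ we have $|z_0-y-v|\le\kappa(|z_0|+\sigma)$, and so

$$
\operatorname{Var}_i(U+z_0B)\le\sigma^2/4+p\kappa^2(|z_0|+\sigma)^2\le3\sigma^2/8 .
$$

This verifies conditions (i) and (ii) of Lemma 7.

Let $f$ be the function associated by (19) with the unshifted law, $v=0$. Then $f(z_0)=0$. Under $P^v$, the associated function is $v+f(z-v)$ and its slope (20) is $f'(z-v)$. Therefore

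$$
f_1'(z_0-s)-f_0'(z_0+s)=f'(z_0+s)-f'(z_0-s). \tag{18}
$$

Since $0\le f'\le\kappa p\le1/2$, we have $0\le f(z_0+s)\le s/2$ and $-s/2\le f(z_0-s)\le0$. Put $W=(1-p)\,\mathbb E\,l'(y+\sigma Z/2)$. Formula (20) and the monotonicity of $l'$ give

$$
f'(z_0+s)\ge\frac{A_+}{A_++W},\qquad f'(z_0-s)\le\frac{A_-}{A_-+W}.
$$

We have $A_++W\le\kappa$ and $W\ge1-p\ge\kappa p\ge A_-$. By (17), the difference in (18) is at least

$$
\frac{W(A_+-A_-)}{(A_++W)(A_-+W)}\ge\frac{A_+-A_-}{2\kappa}\ge J:=\frac{\psi(\delta)}{3072\kappa^3}.
$$

This verifies condition (iii). Note that $J\le1$.

If $J\ge N^{-1/2}$, then $\Lambda J^2\ge\delta J$ and $\sigma^2/\Lambda\ge\delta\ge\delta J$, so Lemma 7 gives $\mathcal R_N\ge\delta J/288$. If $J<N^{-1/2}$, then $\delta J\le\Lambda/N$, so (16) gives $\mathcal R_N\ge\delta J/(C\kappa^5)$. In both cases $\mathcal R_N\ge\delta\psi(\delta)/(C\kappa^8)$. Together with (16), this proves the lower bound. ∎

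### D. Proof of Corollary 1

A jump of $l'$ keeps $\psi$ bounded away from zero, and $\psi\le\kappa$. This proves part 1.

A $\gamma$-Hölder derivative gives $\psi(\delta)=\mathcal O(\delta^\gamma)$. In the stated example, taking $x=0$ in (5) gives $\psi(\delta)\ge\delta^\gamma$ for $\delta\le1$. This proves part 2.

For part 3, put $\delta_N=\sigma/\sqrt N$. By Theorem 3, $\mathcal R_N=\mathcal O(1/N)$ if and only if $\psi(\delta_N)\le A\delta_N$ for some $A$ and all large $N$. The condition on $l''$ implies this by integration. Conversely, suppose the bound on $\psi$ holds. Cover an interval $[u,v]$ by consecutive intervals of length $2\delta_N$, sum the bounds given by (5), and let $N\to\infty$. This gives

$$
0\le l'(v)-l'(u)\le\frac A2\int_u^v(1+x^2/\sigma^2)\,dx,
$$

which is the required condition. ∎

## Appendix IV. Supporting Lemmas

### A. Two Recursions

**Lemma 5.** Let $0\le p<a\le j_0$, and let $x_k,r_k\ge0$ satisfy $x_0\le r_0$ and

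$$
x_{k+1}\le(1-a/j_k)x_k+(a-p)r_k/j_k,\qquad r_{k+1}\ge(1-p/j_k)r_k .
$$

Then $x_k\le r_k$ for all $k$. The condition on $r_k$ holds with $p=1$ when $r_k$ is a multiple of $j_k^{-1}$ or $j_k^{-1/2}$.

*Proof.* If $x_k\le r_k$, then $x_{k+1}\le(1-p/j_k)r_k\le r_{k+1}$. The last claim follows from $\sqrt{j/(j+1)}\ge j/(j+1)\ge1-1/j$. ∎

**Lemma 6.** Let $r\ge0$ be non-increasing on $(0,\infty)$, with $x\,r(x)$ non-decreasing. Suppose the numbers $W_k\ge\mathbb ED_k$ satisfy $W_0\le5Q/\mu$ and

$$
W_{k+1}\le(1-2/j_k)W_k-\tfrac12\alpha_k\mathbb E\Delta_k+\alpha_kr(j_k).
$$

Then $\mathcal E_n\le10\kappa\,(r(n)+cQ/n)$ for every $n\ge1$.

*Proof.* Multiply by $j_k(j_k-1)$ and sum over $k<n$. The terms in $W_k$ telescope. Using $j_0^2\le c\kappa j_n$ and $j_kr(j_k)\le j_nr(j_n)\le j_nr(n)$, we obtain

$$
(j_n-1)(j_n-2)W_n+\frac{2\kappa}\mu\sum_{k<n}(j_k-1)\mathbb E\Delta_k\le\frac{\kappa nj_n}\mu\Big[\frac{5cQ}n+4r(n)\Big].
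$$

Since $j_0\ge8$, both $(j_n-1)(j_n-2)$ and $\sum_{k<n}(j_k-1)$ are at least $nj_n/2$. The first term on the left gives the bound on $\mu\,\mathbb ED_n$. The second gives the bound on $\mathbb E\Delta(\bar\theta_n)$, by convexity of $h$. ∎

### B. A Two-point Bound

The last lemma applies Le Cam's two-point method [13, Ch. 2]. Let $l$ be as in Theorem 3. Consider a law for $\xi=(U,B)$ with $U$ square integrable and $B\in\{0,1\}$. Define $f(z)$ and $f'(z)$ by

$$
\mathbb E\,l(U+zB-f(z))=0, \tag{19}
$$

$$
f'(z)=\frac{\mathbb E[B\,l'(U+zB-f(z))]}{\mathbb E[l'(U+zB-f(z))]}\in[0,\kappa P(B=1)]. \tag{20}
$$

The subgradient inequality for $l$, applied in (19), gives $f(\tilde z)\ge f(z)+f'(z)(\tilde z-z)$ for all $z,\tilde z$. Thus $f$ is convex, $f'$ is a non-decreasing selection of its subgradients, and $f$ is an integral of $f'$.

**Lemma 7.** Let $P_0,P_1$ be two such laws, with associated functions $f_0,f_1$. Suppose $z_0\in\mathbb R$ and $p,s,J>0$ satisfy:

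(i) $\mathrm{KL}(P_0\|P_1)\le1/(2N)$;

(ii) $P_i(B=1)\le p\le1/(16\kappa^2)$ and $\operatorname{Var}_i(U+z_0B)\le\sigma^2/2$ for $i=0,1$;

(iii) $f_1'(z_0-s)-f_0'(z_0+s)\ge J$.

If $\sigma\le\Lambda=M^2/\mu$, then

$$
\mathcal R_N\ge\frac18\min\Big\{\frac{sJ}2,\ \frac{\Lambda J^2}{36p},\ \frac{\sigma^2}{4\Lambda}\Big\}.
$$

*Proof.* Let $\bar a\in[0,\kappa p]$ be the average of the two slopes in (iii). Put

$$
R=\frac\sigma{2M},\qquad \eta=\min\Big\{\sqrt{\frac{2\mu s}J},\ \frac M{3\sqrt p}\Big\},\qquad r=\min\Big\{\frac{\eta J}{2\mu},\ R\Big\}.
$$

Under both laws, take $\Theta=[-R,R]$ and

$$
-F(\theta,\xi)=\tfrac\mu2\theta^2-\eta\bar a\theta+U+(z_0+\eta\theta)B .
$$

The standard deviation of $F$ is at most $\sigma/\sqrt2+\eta R\sqrt p\le\sigma/\sqrt2+\sigma/6<\sigma$. Also,

$$
\|\nabla F\|_{L^2}\le\mu R+\eta\kappa p+\eta\sqrt p\le M/2+M/12+M/3<M .
$$

Under $P_i$ the objective is $h_i(\theta)=\frac\mu2\theta^2-\eta\bar a\theta+f_i(z_0+\eta\theta)$, which is $\mu$-strongly convex. Both problems therefore belong to $\mathcal P(\sigma,M,\mu)$.

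Since $\eta r\le s$, the function $h_0$ has at $r$ the subgradient

$$
\mu r-\eta\bar a+\eta f_0'(z_0+\eta r)\le\mu r-\eta J/2\le0 .
$$

Its minimizer thus satisfies $\theta_0^*\ge r$. In the same way, $h_1$ has a non-negative subgradient at $-r$, so $\theta_1^*\le-r$.

By (i) and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the total variation distance between $P_0^{\otimes N}$ and $P_1^{\otimes N}$ is at most $1/2$. Every estimator therefore satisfies

$$
\max_i\mathbb E_{P_i^{\otimes N}}|\hat\theta-\theta_i^*|^2\ge\frac{r^2}2\Big[P_0^{\otimes N}(\hat\theta\le0)+P_1^{\otimes N}(\hat\theta>0)\Big]\ge\frac{r^2}4 .
$$

By (2), both versions of $\mathcal R_N$ are at least $\mu r^2/8$. Substituting the values of $\eta$ and $R$ shows that $\mu r^2$ equals the minimum in the statement. ∎
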